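# The Legendre-Clebsch Condition for Weakly Active Restrictions in Multidimensional Control Problems, and the Undecidability of Weak Local Minimality

Claude

*Autonomous unpublished manuscript*

The second-order criterion of Pickenhain [15] for weak local minima makes no use of active restrictions whose multiplier vanishes. We determine the Legendre-Clebsch condition which takes them into account. At points where the sets of active and of strongly active restrictions are locally constant, it implies quadratic growth on small subdomains, and under a rank condition it is equivalent to such growth. For at most two weakly active restrictions it reduces to an algebraic inequality.

The main result is that no such reduction exists in general. For $m\ge3$ independent variables and certain fixed numbers of states, controls and restrictions, the condition is algorithmically undecidable and is not semialgebraic. For every $m\ge2$, weak local minimality is undecidable for problems with linear state equations, sign restrictions on the controls and a cubic integrand.

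Key words: *Multidimensional control problems, Legendre-Clebsch condition, weakly active restrictions, laminates, undecidability*

AMS subject classification: 49K20, 49J45, 03D35

## 1. Introduction

Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a bounded Lipschitz domain. We consider the problem (P):

$$\text{Minimize}\quad J(x,u)=\int_\Omega r(t,x(t),u(t))\,dt \tag{1}$$

among all $x\in W^{1,\infty}(\Omega;\mathbb R^n)$ and $u\in L^\infty(\Omega;\mathbb R^d)$ which have prescribed boundary values of $x$ and satisfy the *state equations* and *mixed restrictions*

$$\nabla x=g(t,x,u),\qquad f_i(t,x,u)\ge0\quad(i=1,\dots,l)\qquad\text{a.e. on }\Omega. \tag{2}$$

Such pairs are called *admissible*. The functions $r,g,f_i$ of $(t,\xi,v)$ are continuous together with their first and second derivatives in $(\xi,v)$. We write $\|\cdot\|$ for the $L^2$-norm.

**Definition 1.** An admissible pair $(x^0,u^0)$ is a *weak local minimum* if there are $\epsilon>0$ and $c\ge0$ such that

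$$J(x,u)-J(x^0,u^0)\ge c\,\|u-u^0\|^2 \tag{3}$$

for all admissible pairs with $\|x-x^0\|_\infty+\|u-u^0\|_\infty<\epsilon$. If $c>0$ can be chosen, we speak of *quadratic growth*.

The criterion in [15] requires a Hessian to be definite on the subspace determined by the restrictions with positive multiplier. The other active restrictions are called *weakly active*. For one independent variable they are handled by replacing the subspace with the critical cone [9]. The Legendre-Clebsch condition then asks that a quadratic form be positive on a polyhedral cone, which is hard to check [13] but decidable [18]. For multiple integrals without restrictions the corresponding condition is that of Legendre and Hadamard, which tests the form on matrices of rank one [19].

One might expect to cover both situations by testing the form on the rank-one directions in the critical cone. We show that this fails already for two restrictions, and that in general no finite algebraic test can replace it.

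- Section 2 introduces a condition (LC). Where the index sets are locally constant, (LC) implies quadratic growth in the small. Under a rank condition the converse holds (Theorem 1).
- Section 3 gives an exact algebraic form of (LC) for at most two weakly active restrictions (Theorem 2).
- Section 4 contains the main result (Theorem 3). For each $m\ge2$ we construct a family of problems of fixed size in which the zero pair is a weak local minimum exactly when a given machine halts. For $m\ge3$ this is also exactly when (LC) holds.

Conditions of quasiconvexity type are known to govern *strong* local minima [2, 4]. Quasiconvexity does not follow from rank-one convexity [17] and is not a local property [7]. Here a condition of that type governs *weak* minima, although it depends only on one quadratic form and finitely many linear maps.

Section 4 uses several known ideas: counters stored as powers of $1/2$ in a piecewise affine map [6], staircase laminates [3], separately convex functions as certificates for integral inequalities [1, 8, 11], and their use along the heat flow [14]. The new ingredient is a construction which forces every almost optimal variation to follow the run of the machine.

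## 2. Construction of a Legendre-Clebsch condition for (P)

Let $(x^0,u^0)\in C^1(\bar\Omega)\times C^0(\bar\Omega)$ be admissible, and let $p\in C^1(\bar\Omega;\mathbb R^{n\times m})$ and $\lambda_i\in C^0(\bar\Omega)$. With the Pontrjagin function $H(t,\xi,v,\eta)=-r+\eta:g$ we put

$$\mathcal L(t,\xi,v)=-H(t,\xi,v,p(t))-\sum_i\lambda_i(t)f_i(t,\xi,v).$$

An upper index $0$ denotes evaluation along $(x^0,u^0)$. We assume the first-order conditions of [15]:

$$\mathcal L^0_\xi=\operatorname{div}p,\qquad \mathcal L^0_v=0,\qquad \lambda_i\ge0,\qquad\lambda_if_i^0=0 .$$

**Assertion 1.** *For an admissible pair, with $\varphi=x-x^0$ and $v=u-u^0$,*

$$J(x,u)-J(x^0,u^0)=\int_\Omega\Big\{\mathcal L(t,x,u)-\mathcal L^0-\mathcal L^0_\xi\varphi-\mathcal L^0_vv+\sum_i\lambda_if_i(t,x,u)\Big\}dt. \tag{4}$$

**Proof.** Along admissible pairs we have $r=\mathcal L+p:\nabla x+\sum\lambda_if_i$. Integrate $p:\nabla\varphi$ by parts ∎

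Fix $t_0\in\Omega$ near which the index sets

$$I^0(t)=\{i\mid f_i^0(t)=0\},\qquad I^+(t)=\{i\mid\lambda_i(t)>0\}$$

are constant. Such points form an open dense set. At $t_0$ let

$$G=g_v^0,\qquad \ell_i=(f_i)^0_v,\qquad A(v)=\mathcal L^0_{vv}[v,v],$$

and define the subspace and the critical cone

$$\mathcal E=\{v\mid \ell_i(v)=0\ \ (i\in I^+)\},\qquad \mathcal C=\{v\in\mathcal E\mid\ell_i(v)\ge0\ \ (i\in I^0\setminus I^+)\}.$$

**Definition 2.** The *Legendre-Clebsch condition* (LC) holds at $t_0$ if there are $c,K>0$ such that

$$\int_{\mathbb R^m}\big\{A(v)+K|\nabla\varphi-Gv|^2\big\}dt\ \ge\ c\int_{\mathbb R^m}|v|^2dt \tag{5}$$

for all $\varphi\in H^1(\mathbb R^m;\mathbb R^n)$ and all $v\in L^2(\mathbb R^m;\mathbb R^d)$ with values in $\mathcal C$.

The hypotheses of [15, Theorem 2] make $A$ positive definite on $\mathcal E$, so they imply (LC). For the converse part of the next theorem we use the rank condition

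**(R)** The map $v\mapsto\big(Gv,(\ell_i(v))_{i\in I^0}\big)$ is surjective.

**Theorem 1.** *Let $I^0$ and $I^+$ be constant near $t_0$. If (LC) holds at $t_0$, then there are $\rho,\epsilon,c>0$ such that (3) holds for all admissible pairs in the $\epsilon$-neighbourhood which agree with $(x^0,u^0)$ outside the ball $B_\rho(t_0)$. Under (R) the converse is also true.*

**Proof.** Below, $o(1)$ refers to $\epsilon,\rho\to0$.

Let (LC) hold, and let $\varphi=x-x^0$ and $v=u-u^0$ vanish outside $B_\rho(t_0)$. The state equations and Poincaré's inequality give $\|\varphi\|\le C\rho\|v\|$ for small $\rho$. Hence, on the ball,

$$\|\nabla\varphi-Gv\|+\sum_{i\in I^0}\|f_i(\cdot,x,u)-\ell_i(v)\|\le o(1)\|v\|.$$

Let $v'$ be the pointwise projection of $v$ onto $\mathcal C$. Since $f_i\ge0$, Hoffman's error bound for linear inequalities [5] yields

$$\|v-v'\|^2\le C\sum_{i\in I^+}\|f_i\|^2+o(1)\|v\|^2 .$$

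Applying (5) to $(\varphi,v')$ and using Young's inequality, we obtain

$$\int A(v)\,dt\ge\Big(\frac c4-o(1)\Big)\|v\|^2-C\sum_{i\in I^+}\|f_i\|^2 .$$

For $i\in I^+$ we have $0\le f_i\le C\epsilon$ on the ball, so $\lambda_if_i\ge c'f_i^2/\epsilon$ with some $c'>0$. Taylor's formula in (4) now gives

$$J(x,u)-J(x^0,u^0)\ge\Big(\frac c8-o(1)\Big)\|v\|^2+\Big(\frac{c'}\epsilon-C\Big)\sum_{i\in I^+}\|f_i\|^2 .$$

This proves the first statement.

Conversely, assume (3) in the small, and let $R$ be a right inverse of the map in (R). Take $\varphi\in C_c^\infty$ and a continuous, compactly supported $v$ with values in $\mathcal C$ such that $\nabla\varphi=Gv$. With $\tau=(t-t_0)/\rho$ put

$$x=x^0+\epsilon\rho\,\varphi(\tau),\qquad u=u^0+\epsilon v(\tau)+R\zeta(t).$$

We determine $\zeta$ from the equations

$$g(t,x,u)=\nabla x,\qquad f_i(t,x,u)=\epsilon\,\ell_i(v(\tau))\quad(i\in I^0).$$

Their Jacobian in $\zeta$ is close to the identity. Their residual at $\zeta=0$ is $\epsilon\,o(1)$ and vanishes outside the scaled supports. So there is a continuous solution $\zeta=\epsilon\,o(1)$ which also vanishes there. The resulting pair is admissible and satisfies $\sum\lambda_if_i=0$. Dividing (3) and (4) by $\epsilon^2\rho^m$ and passing to the limit, we get $\int A(v)\ge2c\int|v|^2$.

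If $\nabla\varphi\ne Gv$, apply this inequality to $v+R(\nabla\varphi-Gv,0)$, which again has values in $\mathcal C$. This gives (5) with suitable constants, and a density argument completes the proof ∎

To test (5) we use laminates. A *laminate with barycentre $F$* is a finite list of weights and matrices $(\beta_j,F_j)$, obtained from the list $(1,F)$ by finitely many splittings. A splitting replaces an entry $(\beta,F')$ by $(\vartheta\beta,F_1)$ and $((1-\vartheta)\beta,F_2)$, where

$$0<\vartheta<1,\qquad F'=\vartheta F_1+(1-\vartheta)F_2,\qquad\operatorname{rank}(F_1-F_2)\le1 .$$

We use the following standard fact [12, Lemma 3.2].

**(L)** Let a laminate with barycentre $0$, a cube and $\delta>0$ be given. Then there are a Lipschitz function $\varphi$ vanishing on the boundary of the cube and a partition of the cube into measurable sets of relative measure $\beta_j$ such that $|\nabla\varphi-F_j|<\delta$ a.e. on the $j$-th set.

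If the barycentre $F$ has rank at most one and $0<\rho\le\frac12$, the list

$$(\rho\beta_j,F_j)_j,\qquad\Big(1-\rho,\,-\frac{\rho}{1-\rho}F\Big) \tag{6}$$

is a laminate with barycentre $0$. We call it the *diluted* laminate.

**Assertion 2.** *Let (5) hold. For every laminate whose barycentre has rank at most one, and for all $v_j\in\mathcal C$,*

$$\sum_j\beta_j\big\{A(v_j)-c|v_j|^2+K|F_j-Gv_j|^2\big\}\ge0 .$$

**Proof.** Apply (L) to (6). Put $v=v_j$ on the set belonging to $F_j$ and $v=0$ elsewhere. In (5) let $\delta\to0$, divide by $\rho$, and let $\rho\to0$ ∎

## 3. On problems with at most two weakly active restrictions

Put

$$\Lambda=\{v\in\mathcal E\mid\operatorname{rank}Gv\le1\}.$$

If there are exactly two weakly active restrictions, with indices $1$ and $2$, let $B(v)=\ell_1(v)\ell_2(v)$. If there are fewer, let $B=0$. The next theorem attaches a multiplier to this product, in the manner of the S-lemma [16].

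**Theorem 2.** *Let at most two restrictions be weakly active at $t_0$. Then (LC) holds if and only if there is a number $\kappa\ge0$ with*

$$A(v)-\kappa B(v)>0\qquad\text{for all }v\in\Lambda\setminus\{0\}. \tag{7}$$

**Proof.** Let (7) hold. By compactness there are $c,K>0$ such that

$$A(v)-\kappa B(v)+K|F-Gv|^2\ge c|v|^2$$

for all $v\in\mathcal E$ and all $F$ of rank at most one. The real and imaginary parts of the Fourier transform of $\nabla\varphi$ have rank at most one. Plancherel's theorem therefore gives (5) with $A-\kappa B$ in place of $A$. Since $B\ge0$ on $\mathcal C$, (LC) follows.

Conversely, let (5) hold and put $\tilde A=A-c|\cdot|^2$. Every $v\in\Lambda$ with $B(v)\ge0$ lies in $\mathcal C$ or in $-\mathcal C$. Assertion 2 for the trivial laminate gives

$$\tilde A\ge0\quad\text{on }\Lambda\cap\{B\ge0\}.$$

If $B\le0$ on $\Lambda$, then (7) follows for large $\kappa$ by compactness. Otherwise define

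$$\kappa=\inf\{\tilde A(v)/B(v)\mid v\in\Lambda\cap\mathcal C,\ B(v)>0\}\ge0 .$$

Take $v$ as in this infimum and $v'\in\Lambda$ with $B(v')<0$. The line $v+\tau v'$ meets $\mathcal C$ in a segment $-\tau_1\le\tau\le\tau_2$ with $\tau_1,\tau_2>0$, and $B$ vanishes at both ends. Split $v$ into these two end points. The mean of a quadratic form $Q$ over them is $Q(v)+\tau_1\tau_2Q(v')$, and their images under $G$ form a laminate with barycentre $Gv$. Hence

$$B(v)+\tau_1\tau_2B(v')=0,\qquad\tilde A(v)+\tau_1\tau_2\tilde A(v')\ge0 .$$

So $\tilde A(v')\ge B(v')\tilde A(v)/B(v)$. Taking the supremum over $v$ gives $\tilde A(v')\ge\kappa B(v')$. Thus $\tilde A-\kappa B\ge0$ on all of $\Lambda$, which implies (7) ∎

**Remark.** Positivity of $A$ on the rank-one directions $\Lambda\cap\mathcal C$ of the critical cone is not sufficient. Let $m=n=2$, let the control be $(v_1,v_2,E)$ with $E\in\mathbb R^{2\times2}$, and consider

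$$\nabla x=\operatorname{diag}(v_1,v_2)+E,\qquad v_1\pm v_2\ge0,\qquad r=v_1^2-2v_2^2+K|E|^2$$

with zero boundary values. For large $K$ the form $r$ is positive on $\Lambda\cap\mathcal C\setminus\{0\}$, by compactness. However, $\operatorname{diag}(1,0)$ splits into $\operatorname{diag}(1,\pm1)$, where $r=-1$ for $E=0$. Dilution and (L) give an admissible pair with $J<0$. By homogeneity the zero pair is not a weak local minimum.

## 4. On problems with many weakly active restrictions

### 4.1. Control problems associated with a counter machine

A two-counter machine has finitely many states $1,\dots,M$ and two counters $c_1,c_2\in\mathbb N_0$. In each state it does one of the following:

- it halts;
- it passes to another state;
- it increases a counter and passes on;
- it tests a counter for zero, decreases it if it is positive, and branches accordingly.

By Minsky's theorem [10, Chapter 14] there is such a machine, with an initial state $\mu_0$, for which

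$$\mathcal H=\{k\in\mathbb N_0\mid\text{the run starting from }(c_1,c_2)=(k,0)\text{ halts}\}$$

is not recursive. We fix this machine. By inserting idle states we arrange that no transition leads from a state to itself and that the two branches of a test lead to different states.

The counters are represented by

$$s=(1,2^{-c_1},2^{-c_2})\in X=\{1\}\times[0,1]^2 .$$

Each transition $b$, leading from a state $\mu$ to a state $\nu$, is applicable on a polytope $X_b\subset X$ and acts by an invertible diagonal matrix $T_b$. Writing $s=(1,s_1,s_2)$, we have:

| transition | $X_b$ | $T_b$ |
|---|---|---|
| idle | $X$ | identity |
| increase $c_i$ | $X$ | halves $s_i$ |
| $c_i$ is zero | $X\cap\{s_i=1\}$ | identity |
| decrease $c_i$ | $X\cap\{s_i\le1/2\}$ | doubles $s_i$ |

The polytopes of two transitions leaving the same state are disjoint.

Let $U=(\mathbb R^3)^M$. By $[\mu,s]\in U$ we denote the vector with $s$ in the slot $\mu$ and zeros elsewhere. For the input $k$ put $s^{(0)}=(1,2^{-k},1)$ and $a_0=[\mu_0,s^{(0)}]$. In $U\times U$ we define two polytopes for each transition $b$ from $\mu$ to $\nu$,

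$$\begin{aligned}
P_b&=\big\{\big(2[\mu,s]-[\nu,T_bs],\ [\mu,s]\big)\ \big|\ s\in X_b\big\},\\
P_b'&=\big\{\big([\nu,T_bs],\ 2[\mu,s]-[\nu,T_bs]\big)\ \big|\ s\in X_b\big\},
\end{aligned}$$

and two one-point polytopes

$$D_1=(-a_0,0),\qquad D_2=(a_0,-a_0).$$

Let $\mathcal K$ be the union of all these polytopes, and let $W_1,\dots,W_l$ be the list of their vertices, taken polytope by polytope. For $w\in\mathbb R^l$ put

$$\gamma=\sum_jw_j,\qquad(Y,Z)=\sum_jw_jW_j,\qquad N(w)=\sum w_iw_j ,$$

where the last sum runs over the pairs $i<j$ belonging to different polytopes. Then $N\ge0$ on $\mathbb R^l_+$, and

$$\mathcal K=\{(Y,Z)\mid w\ge0,\ \gamma=1,\ N(w)=0\}. \tag{8}$$

We now define the problem $(\mathrm P_k)$ on $\Omega=(0,\pi)^m$. The state is $x=(\sigma,y,z)\in\mathbb R\times U\times U$, so $n=1+6M$, and it has zero boundary values. The control is $(w,E)$, where $E=(E^\sigma,E^y,E^z)\in\mathbb R^{n\times m}$ is free. The only restrictions are

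$$w_j\ge0\qquad(j=1,\dots,l).$$

The state equations for $y$ and $z$ are

$$\nabla y=Y\otimes e_1+E^y,\qquad\nabla z=Z\otimes e_2+E^z. \tag{9}$$

The integrand is $r=q-\gamma^3$. The quadratic form $q$ and the remaining state equation are

$$\nabla\sigma=\gamma e_3+E^\sigma,\qquad q=N(w)+|E|^2\qquad\text{if }m\ge3, \tag{10}$$

$$\nabla\sigma=E^\sigma,\qquad q=N(w)+|E|^2+(\gamma-\sigma)^2-2\sigma^2\qquad\text{if }m=2. \tag{11}$$

The zero pair satisfies the first-order conditions with $p=0$ and $\lambda=0$. All $l$ restrictions are weakly active everywhere, and (R) holds. The input $k$ enters only through $D_1$ and $D_2$, which depend affinely on $2^{-k}$.

**Assertion 3.** *If $k\notin\mathcal H$, there is a uniformly bounded sequence of admissible pairs of $(\mathrm P_k)$ with $\int\gamma^3>0$ and*

$$\int_\Omega q\,dt\Big/\int_\Omega\gamma^3dt\to0 .$$

*For $m\ge3$ these pairs can be supported in any given subcube of $\Omega$.*

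**Proof.** Let $a_i=[\mu_i,s^{(i)}]$, $i\ge0$, be the infinite run. Consider the splittings

$$\begin{aligned}
(0,0)&=\tfrac12D_1+\tfrac12(a_0,0),\\
(a_0,0)&=\tfrac12D_2+\tfrac12(a_0,a_0),\\
(a_i,a_i)&=\tfrac12(2a_i-a_{i+1},\,a_i)+\tfrac12(a_{i+1},a_i),\\
(a_{i+1},a_i)&=\tfrac12(a_{i+1},\,2a_i-a_{i+1})+\tfrac12(a_{i+1},a_{i+1}).
\end{aligned}$$

Each changes only one of the two components. So it is a rank-one splitting of the matrix with block rows $Y\otimes e_1$ and $Z\otimes e_2$. The first point on each right-hand side belongs to $\mathcal K$.

Stopping at $(a_j,a_j)$, we obtain a laminate with barycentre $0$ whose entries are bounded independently of $j$. All entries lie in $\mathcal K$, except for one of weight $4^{-j-1}$. To each entry in $\mathcal K$ we assign a control $w$ by (8), and to the exceptional entry we assign a coordinate vector. All these controls have $\gamma=1$ and $N=0$.

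Let $m\ge3$. Add the row $e_3$ to all matrices, so that the barycentre has rank one. Dilute as in (6), assign $w=0$ to the new entry, and apply (L) on a subcube $\Omega'$. Define $E$ by the state equations. Then

$$\int\gamma^3=\rho|\Omega'|,\qquad\int q\le C(\rho4^{-j}+\rho^2+\delta^2)|\Omega'| .$$

It suffices to take $\delta=\rho\to0$ and $j\to\infty$.

Let $m=2$. Apply (L) on the unit square without dilution, and extend the resulting state $(y_*,z_*)$ and control $w_*$ periodically. For large $\omega$ put

$$\sigma=\sin t_1\sin t_2,\qquad w=\sigma\,w_*(\omega t),\qquad(y,z)=\omega^{-1}\sigma\,(y_*,z_*)(\omega t),$$

and define $E$ by the state equations. Then $\gamma=\sigma$, $N=0$ and $\|\nabla\sigma\|^2=2\|\sigma\|^2$. Hence

$$\int q=\|E^y\|^2+\|E^z\|^2\le C(4^{-j}+\delta^2+\omega^{-2}),$$

while $\int\gamma^3=\int\sigma^3$ is a positive constant ∎

### 4.2. Separately convex functions associated with a halting run

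For a halting run we have to exclude all almost optimal variations, including those which are not laminates. The next assertion allows an arbitrary smooth function of the counters to be built into a separately convex function.

For $L>0$ let

$$\Gamma_L=\{(\gamma,Y,Z)\mid\gamma>0,\ |Y|\le L\gamma,\ |Z|\le L\gamma\}.$$

We call a function *regular on $\Gamma_L$* if it is of class $C^2$ for $\gamma>0$, is positively homogeneous of degree two, and its three partial Hessians with respect to $\gamma$, $Y$ and $Z$ are positive semidefinite on $\Gamma_L$.

**Assertion 4.** *Let $h\in C_c^\infty(\{1\}\times\mathbb R^2)$ and $L,\epsilon>0$. There is a function $\Psi$, regular on $\Gamma_L\subset\mathbb R\times\mathbb R^3\times\mathbb R^3$, such that*

$$|\Psi(1,\alpha s,\beta s)-\alpha\beta\,h(s)|\le\epsilon \tag{12}$$

*whenever $s\in\{1\}\times\mathbb R^2$, $\alpha,\beta\in\mathbb R$ and $(1,\alpha s,\beta s)\in\Gamma_L$.*

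**Proof.** For $Y=(Y_0,Y_1,Y_2)$ put $\hat h(Y)=Y_0^2|Y|^2h(Y/Y_0)$, with the value $0$ if $Y_0=0$. This function is even, homogeneous of degree four and smooth away from the origin, hence of class $C^2$. Define

$$F(\eta,Y,Z)=(Y\cdot Z)\,\frac{\hat h(Y)+\hat h(Z)}{\eta^4+|Y|^4+|Z|^4},\qquad F(0,0,0)=0 .$$

Then $F$ is homogeneous of degree two and of class $C^2$ away from the origin. Its Hessian is bounded by a constant $C_1$, and

$$F(0,\alpha s,\beta s)=\alpha\beta h(s).$$

If $Z\ne0$ and $Y$ is parallel to $Z$, then $F(0,Y,Z)=(Y\cdot Z)\hat h(Z)/|Z|^4$, which is linear in $Y$. Also $F(0,Y,0)=0$. Consequently, for $(Y,Z)\ne0$,

$$F_{YY}(0,Y,Z)[\zeta,\zeta]=0\qquad\text{if }Y\times Z=0\text{ and }\zeta\times Z=0. \tag{13}$$

With $\varrho=|Y|^2+|Z|^2$ we make the ansatz

$$\Psi=F(\eta\gamma,Y,Z)+\delta(\gamma^2+\varrho)+D\eta\gamma\sqrt{\eta^2\gamma^2+\varrho}+K\Pi,$$

where

$$\Pi=|Y\times Z|^2\Big(\frac{\varrho}{\gamma^4}+\frac{8L^2+1}{\gamma^2}\Big).$$

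The constants are chosen in the following order.

1. Choose $\delta>0$ with $\delta(1+2L^2)\le\epsilon/2$.
2. The Hessian of $F$ is homogeneous of degree zero and uniformly continuous on the unit sphere. So there is an $R$ such that its values at $(\eta,Y,Z)$ and $(0,Y,Z)$ differ by at most $\delta$ whenever $\varrho\ge R^2\eta^2>0$. Put $D=C_1(1+R^2)^{3/2}$.
3. Choose $\eta>0$ so small that $C_1\eta^2\le2\delta$ and (12) holds. This is possible independently of $K$, because $\Pi$ vanishes on parallel pairs and $D$ does not depend on $\eta$.

The third and fourth terms of $\Psi$ are convex in $\gamma>0$. Hence $\Psi_{\gamma\gamma}\ge-C_1\eta^2+2\delta\ge0$.

It remains to choose $K$ so that $\Psi_{YY}\ge0$; the case of $\Psi_{ZZ}$ is symmetric. By homogeneity let $\gamma=1$, and let $|\zeta|=1$. On $\Gamma_L$,

$$\begin{aligned}
\Pi_{YY}[\zeta,\zeta]&=2|\zeta\times Z|^2(\varrho+8L^2+1)+8\,(Y\times Z)\cdot(\zeta\times Z)\,(Y\cdot\zeta)+2|Y\times Z|^2\\
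&\ge2|\zeta\times Z|^2+|Y\times Z|^2 .
\end{aligned}$$

The second derivative of the third term of $\Psi$ in the direction $\zeta$ is at least $D\eta^3(\eta^2+\varrho)^{-3/2}$. For $\varrho\le R^2\eta^2$ this is at least $C_1$, so $\Psi_{YY}\ge0$ there. For $\varrho\ge R^2\eta^2$ we have

$$\Psi_{YY}[\zeta,\zeta]\ge F_{YY}(0,Y,Z)[\zeta,\zeta]+\delta+K\big(2|\zeta\times Z|^2+|Y\times Z|^2\big).$$

The points $(Y,Z,\zeta)$ under consideration form a compact set. By (13), the right-hand side equals $\delta$ wherever the last bracket vanishes. It is therefore positive on the whole set for large $K$ ∎

From now on $Y,Z\in U$ again, and $L$ is a bound for $|Y|$ and $|Z|$ on $\mathcal K$.

**Assertion 5.** *If $k\in\mathcal H$, there is a function $\Phi$, regular on $\Gamma_L\subset\mathbb R\times U\times U$, with $\Phi(1,\cdot,\cdot)\le-\frac18$ on $\mathcal K$.*

**Proof.** Let $(\mu_i,s^{(i)})$, $0\le i\le j$, be the halting run, and let $b_0,\dots,b_{j-1}$ be its transitions. Going backwards from $i=j$, choose $h_i\in C_c^\infty(\{1\}\times\mathbb R^2)$ with $0\le h_i\le1$ and $h_i=1$ near $s^{(i)}$. For $i<j$ take the support of $h_i$ so small that

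- $h_{i+1}\circ T_{b_i}=1$ on it, and
- it misses $X_b$ for the other transition $b$ leaving $\mu_i$, if there is one.

Put

$$H_\mu=\sum_{i:\ \mu_i=\mu}4^ih_i .$$

Let $b$ lead from $\mu$ to $\nu$, and let $s\in X_b$. If $\mu_i=\mu$ and $h_i(s)>0$, then $i<j$, because no transition leaves a halting state. Moreover $b_i=b$, so $\mu_{i+1}=\nu$ and $h_{i+1}(T_bs)=1$. Therefore

$$H_\nu(T_bs)\ge4H_\mu(s)\quad(s\in X_b),\qquad H_{\mu_0}(s^{(0)})\ge1. \tag{14}$$

Apply Assertion 4 with $2L$ in place of $L$. For each state $\mu$ the function $h=H_\mu$ gives a function $\Psi_\mu$. For each transition $b$ from $\mu$ to $\nu$ the function $h=2H_\mu\circ T_b^{-1}$ gives a function $\Psi_b$. Let $\chi(Y)$ be the sum of the first coordinates of all slots $Y_\mu$ of $Y$. We define

$$\Phi=\sum_\mu\Psi_\mu(\gamma,Y_\mu,Z_\mu)+\sum_{b:\,\mu\to\nu}\Psi_b(\gamma,Y_\nu,T_bZ_\mu)+\frac\gamma4\big(\chi(Y)-2\chi(Z)\big).$$

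This function is regular on $\Gamma_L$.

No transition is a loop, and at most one transition leads from $\mu$ to $\nu$. Hence, at a point of $\mathcal K$, the two vector arguments of each summand are multiples of one vector in $\{1\}\times\mathbb R^2$, and (12) applies. Up to the errors in (12), the values for $\gamma=1$ are as follows.

| polytope | the two sums | last term |
|---|---|---|
| $P_b$ | $2H_\mu(s)-2H_\mu(s)=0$ | $-1/4$ |
| $P_b'$ | $4H_\mu(s)-H_\nu(T_bs)\le0$ | $-1/4$ |
| $D_1$ | $0$ | $-1/4$ |
| $D_2$ | $-H_{\mu_0}(s^{(0)})\le-1$ | $3/4$ |

Here (14) was used. In every row the total is at most $-\frac14$. Choose $\epsilon$ so small that the errors add up to at most $\frac18$ ∎

For $V\in L^2(\mathbb R^m)$ let $V^\tau=e^{\tau\Delta}V$ be its heat extension. We recall that

$$\int_0^\infty\|\nabla V^\tau\|^2d\tau=\tfrac12\|V\|^2,\qquad\|\nabla V^\tau\|\le\tau^{-1/2}\|V\|. \tag{15}$$

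Let $\mathcal D^\tau$ denote the collection of derivatives

$$\partial_\alpha Y^\tau\ \ (\alpha\ne1),\qquad\partial_\alpha Z^\tau\ \ (\alpha\ne2),\qquad\partial_1\gamma^\tau,\qquad\partial_2\gamma^\tau .$$

**Assertion 6.** *If $k\in\mathcal H$, there is a constant $C$ such that, for all $w\in L^2(\mathbb R^m;\mathbb R^l_+)$ and all $S>0$,*

$$\|w\|^2\le C\Big\{\int_{\mathbb R^m}N(w)\,dt+\|Y^S\|^2+\|Z^S\|^2+\int_0^S\|\mathcal D^\tau\|^2d\tau\Big\}. \tag{16}$$

**Proof.** Put $V=(\gamma,Y,Z)$ and $\Phi(0)=0$. By (8), Assertion 5 and the compactness of the simplex $\{w\ge0,\ \gamma=1\}$,

$$\Phi(V)\le-\tfrac1{16}|w|^2+CN(w)\qquad\text{for }w\in\mathbb R^l_+. \tag{17}$$

We may assume $w\not\equiv0$. Since $\Gamma_L$ is a convex cone, $V^\tau$ takes its values in $\Gamma_L$ for $\tau>0$. On $\Gamma_L$ the Hessian $\Phi''$ is bounded and $|\Phi'(V)|\le C|V|$. Differentiation in $\tau$ and integration by parts give

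$$\int\Phi(V)\,dt=\int\Phi(V^S)\,dt+\int_0^S\!\!\int\sum_{\alpha=1}^m\Phi''(V^\tau)[\partial_\alpha V^\tau,\partial_\alpha V^\tau]\,dt\,d\tau .$$

In the last integrand the three diagonal blocks of $\Phi''$ contribute nonnegative terms. Each mixed term pairs two different members of $\partial_\alpha\gamma^\tau$, $\partial_\alpha Y^\tau$, $\partial_\alpha Z^\tau$, and at least one of the two belongs to $\mathcal D^\tau$. So this integrand is at least $-C|\nabla V^\tau||\mathcal D^\tau|$.

Furthermore $\Phi(\gamma,0,0)=\frac12\gamma^2\Phi_{\gamma\gamma}(1,0,0)\ge0$. Hence $\Phi(V)\ge-C|V|(|Y|+|Z|)$ on $\Gamma_L$. With (15) we obtain

$$\int\Phi(V)\,dt\ge-C\|w\|\Big\{\|Y^S\|+\|Z^S\|+\Big(\int_0^S\|\mathcal D^\tau\|^2d\tau\Big)^{1/2}\Big\}.$$

Combining this with (17) and Young's inequality gives (16) ∎

### 4.3. The main result

**Theorem 3.** *Let $m\ge2$, and let $(\mathrm P_k)$ and the non-recursive set $\mathcal H$ be as in Section 4.1.*

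1. *If $k\in\mathcal H$, the zero pair is a weak local minimum of $(\mathrm P_k)$ with quadratic growth.*
2. *If $k\notin\mathcal H$, the zero pair is not a weak local minimum of $(\mathrm P_k)$.*
3. *If $m\ge3$, then (LC) holds for $(\mathrm P_k)$ if and only if $k\in\mathcal H$.*

*Consequently no algorithm decides weak local minimality in this family of problems, and for $m\ge3$ no algorithm decides (LC). For $m\ge3$, for these fixed dimensions and for $\mathcal C=\mathbb R^l_+\times\mathbb R^{n\times m}$, the set of pairs $(A,G)$ satisfying (LC) is not semialgebraic.*

**Proof.** *The case $k\notin\mathcal H$.* Multiply the pairs of Assertion 3 by a fixed number $\epsilon>0$. They remain admissible, their sup-norms are at most $C\epsilon$, and

$$J=\epsilon^2\int q-\epsilon^3\int\gamma^3<0$$

far enough along the sequence. This proves statement 2. For $m\ge3$ the unscaled pairs satisfy $\nabla x=G(w,E)$, while $A=2q$ and $\int\gamma^3\le C\|w\|^2$. So they violate (5) for any $c,K>0$.

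*The case $k\in\mathcal H$.* We show that all admissible pairs satisfy

$$\|w\|^2+\|E\|^2\le CQ,\qquad Q=\int q\,dt. \tag{18}$$

Extend all functions by zero to $\mathbb R^m$. For $\alpha\ne1$ the equations (9) give $\partial_1y=Y+E^y_1$ and $\partial_\alpha y=E^y_\alpha$, where lower indices denote columns. Hence, in the sense of distributions,

$$\partial_\alpha Y=\partial_1E^y_\alpha-\partial_\alpha E^y_1\qquad(\alpha\ne1).$$

A corresponding identity holds for $\partial_\alpha Z$ with $\alpha\ne2$. By (15), the contribution of $Y$ and $Z$ to the last integral in (16) is at most $C(\|E^y\|^2+\|E^z\|^2)$.

Let $m\ge3$. In the same way (10) gives

$$\partial_\alpha\gamma=\partial_3E^\sigma_\alpha-\partial_\alpha E^\sigma_3\qquad(\alpha=1,2).$$

So the whole last integral in (16) is at most $C\|E\|^2$. As $S\to\infty$, the norms $\|Y^S\|$ and $\|Z^S\|$ tend to zero, and (18) follows.

This argument applies to all $x\in H^1(\mathbb R^m)$ and $w\in L^2(\mathbb R^m;\mathbb R^l_+)$, with $E$ defined by the state equations. It therefore gives

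$$\|w\|^2\le C\Big\{\int N(w)\,dt+\|\nabla x-G(w,0)\|^2\Big\}.$$

For any other $E\in L^2$ we have $\|\nabla x-G(w,0)\|^2\le2\|E\|^2+2\|\nabla x-G(w,E)\|^2$. This proves (5), and hence statement 3.

Let $m=2$. The first Dirichlet eigenvalue of $(0,\pi)^2$ is $2$. So $Q$ is the sum of the five nonnegative quantities

$$\int N(w)\,dt,\qquad\|E^y\|^2,\qquad\|E^z\|^2,\qquad\|\gamma-\sigma\|^2,\qquad\|\nabla\sigma\|^2-2\|\sigma\|^2 .$$

In particular,

$$\|\nabla\sigma\|^2\le Q+2\|\sigma\|^2\le C(Q+\|w\|^2). \tag{19}$$

Poincaré's inequality in the variable $t_2$ gives $\|y\|\le C\|E^y\|$, and similarly $\|z\|\le C\|E^z\|$. Since $Y=\partial_1y-E_1^y$ and $Z=\partial_2z-E^z_2$, it follows from (15) that

$$\|Y^S\|^2+\|Z^S\|^2\le C(1+S^{-1})Q .$$

Writing $\gamma=\sigma+(\gamma-\sigma)$, we also get

$$\int_0^S\|\nabla\gamma^\tau\|^2d\tau\le2S\|\nabla\sigma\|^2+\|\gamma-\sigma\|^2 .$$

Now (16) and (19) yield

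$$\|w\|^2\le C(1+S+S^{-1})Q+CS\|w\|^2 .$$

Fixing a small $S$ and using (19) once more, we obtain (18).

In both cases $\int\gamma^3\le C\|w\|_\infty\|w\|^2$. Together with (18) this proves statement 1.

*The consequences.* The rational coefficients of $(\mathrm P_k)$ are computable from $k$. An algorithm of either kind would therefore decide $\mathcal H$.

Finally, the data $(A,G)$ depend affinely on $\theta=2^{-k}$. If (LC) defined a semialgebraic set, the real numbers $\theta$ satisfying it would form a finite union of points and intervals. Then $\mathcal H$ would be finite or cofinite, and hence recursive. This contradiction completes the proof ∎

**Remark.** Every algorithmically checkable sufficient criterion must miss some weak local minimum with quadratic growth among the problems $(\mathrm P_k)$, since otherwise it would decide $\mathcal H$. By Tarski's theorem [18], for $m\ge3$ no first-order formula in the real entries of $A$ and $G$, built from polynomial inequalities, expresses (LC) in these dimensions. Condition (7) is such a formula for at most two weakly active restrictions.

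**Remark.** If the term $-\gamma^3$ is omitted, $(\mathrm P_k)$ becomes linear-quadratic. By (18) and Assertion 3, quadratic growth then still holds exactly for $k\in\mathcal H$. Theorem 3 also remains true for the piecewise smooth comparison pairs of [15]. Indeed, $x$ and $w\ge0$ can be approximated boundedly, in $H^1_0$ and $L^2$ respectively, by smooth functions, and $E$ is then defined by the state equations.

**Remark.** Two questions remain open. For $m=2$ the problems (11) always satisfy (LC), because $\gamma^2\ge|w|^2$ on $\mathbb R^l_+$, and we do not know whether (LC) itself is decidable in the plane. We also have not determined the smallest number of weakly active restrictions for which (LC) becomes undecidable. By Theorem 2 it is at least three.

## References

[1] BURKHOLDER, D. L.: *Boundary value problems and sharp inequalities for martingale transforms.* Ann. Probab. **12** (1984), 647–702.

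[2] CAMPOS CORDERO, J.: *Boundary regularity and sufficient conditions for strong local minimizers.* J. Funct. Anal. **272** (2017), 4513–4587.

[3] CONTI, S., FARACO, D., and F. MAGGI: *A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions.* Arch. Ration. Mech. Anal. **175** (2005), 287–300.

[4] GRABOVSKY, Y., and T. MENGESHA: *Direct approach to the problem of strong local minima in calculus of variations.* Calc. Var. Partial Differential Equations **29** (2007), 59–83.

[5] HOFFMAN, A. J.: *On approximate solutions of systems of linear inequalities.* J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[6] KOIRAN, P., COSNARD, M., and M. GARZON: *Computability with low-dimensional dynamical systems.* Theoret. Comput. Sci. **132** (1994), 113–128.

[7] KRISTENSEN, J.: *On the non-locality of quasiconvexity.* Ann. Inst. H. Poincaré Anal. Non Linéaire **16** (1999), 1–13.

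[8] LEE, J., MÜLLER, P. F. X., and S. MÜLLER: *Compensated compactness, separately convex functions and interpolatory estimates between Riesz transforms and Haar projections.* Comm. Partial Differential Equations **36** (2011), 547–601.

[9] MILYUTIN, A. A., and N. P. OSMOLOVSKII: *Calculus of Variations and Optimal Control.* Providence: Amer. Math. Soc. 1998.

[10] MINSKY, M. L.: *Computation: Finite and Infinite Machines.* Englewood Cliffs: Prentice-Hall 1967.

[11] MÜLLER, S.: *Rank-one convexity implies quasiconvexity on diagonal matrices.* Internat. Math. Res. Notices (1999), no. 20, 1087–1095.

[12] MÜLLER, S., and V. ŠVERÁK: *Convex integration for Lipschitz mappings and counterexamples to regularity.* Ann. of Math. **157** (2003), 715–742.

[13] MURTY, K. G., and S. N. KABADI: *Some NP-complete problems in quadratic and nonlinear programming.* Math. Programming **39** (1987), 117–129.

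[14] PETERMICHL, S., and A. VOLBERG: *Heating of the Ahlfors-Beurling operator: weakly quasiregular maps on the plane are quasiregular.* Duke Math. J. **112** (2002), 281–305.

[15] PICKENHAIN, S.: *Sufficiency conditions for weak local minima in multidimensional optimal control problems with mixed control-state restrictions.* Z. Anal. Anw. **11** (1992), 559–568.

[16] PÓLIK, I., and T. TERLAKY: *A survey of the S-lemma.* SIAM Rev. **49** (2007), 371–418.

[17] ŠVERÁK, V.: *Rank-one convexity does not imply quasiconvexity.* Proc. Roy. Soc. Edinburgh Sect. A **120** (1992), 185–189.

[18] TARSKI, A.: *A Decision Method for Elementary Algebra and Geometry.* Berkeley: University of California Press 1951.

[19] VAN HOVE, L.: *Sur l'extension de la condition de Legendre du calcul des variations aux intégrales multiples à plusieurs fonctions inconnues.* Nederl. Akad. Wetensch. Proc. **50** (1947), 18–23.
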